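\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\U}{\mathbin{\mathbf{U}}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\up}{{\uparrow}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\SAT}{\mathrm{SAT}}
\newcommand{\va}[1]{\mathsf{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Decidable Shapes of Temporal Formulae\\ over Integer Difference Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A shape is a formula of linear temporal logic with past in which some letters,
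occurring only positively, are placeholders. Its instances are obtained by
filling the placeholders with conjunctions of integer difference constraints and
adding an initial condition, an invariant, a reachability goal and a fairness
condition, each of them again such a conjunction. The paper proves that, for
every satisfiable shape, satisfiability of its instances is complete for NP,
$\Sigma^0_1$, $\Sigma^0_3$ or $\Sigma^1_1$, and that the case can be computed
from the shape. This yields the largest decidable fragment among those that
consist of all instances of a set of shapes. In the first two cases every
satisfiable instance has a finite witness, a lasso whose inner loops may grow
geometrically; in the other two, no checkable notion of finite witness is
complete. For instances without goal and fairness condition, the shapes for
which ultimately periodic sequences of constraints suffice are also
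characterized effectively.
\end{abstract}

\section{Introduction}

Linear temporal logic with difference constraints between past, present and
future values of integer variables, known as CLTLB(DL), is a natural language
for counter systems. Its satisfiability problem is $\Sigma^1_1$-hard
\cite{DG06}, and two remedies have been proposed. Comon and Cortier \cite{CC00}
restrict the formulae to a flat fragment. Bersani et al.\ \cite{BFM10} keep all
formulae and restrict the models: the propositional behavior is a lasso, and
arithmetic is checked on a finite prefix. The latter paper ends with two
questions. How can the infinite behavior of the variables be represented? Which
classes of formulae have genuinely periodic models? Behind both lies the question
of how much of the temporal language can be kept without losing decidability.

Here these questions are answered for classes of formulae that are defined by
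their temporal structure. A \emph{shape} $\psi$ is a propositional temporal
formula with positive placeholders. Its \emph{instances} are the formulae
\begin{equation}\label{eq:instance}
\iota\ \wedge\ \G\nu\ \wedge\ \F\gamma\ \wedge\ \G\F\delta\ \wedge\ \psi[\theta_p/p],
\end{equation}
where $\iota,\nu,\gamma,\delta$ and all $\theta_p$ are conjunctions of difference
constraints over any number of variables. We prove the following.
\begin{itemize}
\item For each satisfiable shape, satisfiability of the instances is complete for
NP, $\Sigma^0_1$, $\Sigma^0_3$ or $\Sigma^1_1$, according to a decidable
criterion (Theorem~\ref{th:main}). Hence there is a largest set of shapes whose
instances can be decided. It properly contains the shapes given by flat automata.
\item One finite representation of models, the \emph{geometric lasso}, is sound
for all shapes, and it is complete for every shape for which any checkable
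representation is complete (Theorem~\ref{th:geom}).
\item For instances without $\gamma$ and $\delta$, a decidable criterion singles
out the shapes whose satisfiable instances always have a model with ultimately
periodic constraints (Theorem~\ref{th:periodic}).
\end{itemize}
The conjuncts $\F\gamma$ and $\G\F\delta$ are used in the lower bounds for the
first three cases. The $\Sigma^1_1$ lower bound does not need them.

The results rest on monotonicity: a valuation that meets a set of constraints
also meets every subset of it. On the one hand, a recurring task performed on top
of a periodic background may be regarded as mere background, which makes some
nested loops harmless. On the other hand, an instance can forbid a placeholder
but can never demand it. A reduction must therefore work for every way of
dropping placeholders that the shape tolerates. The main step of the proof shows
that every shape outside a class contains a pattern which survives such losses.

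Section~\ref{sec:art} reviews earlier work, and Section~\ref{sec:shapes} defines
shapes and their presentations. Section~\ref{sec:dec} states the classification
and proves the upper bounds. Section~\ref{sec:obs} finds the patterns just
mentioned, which Section~\ref{sec:enc} turns into lower bounds.
Section~\ref{sec:models} deals with the representation of models, and
Section~\ref{sec:concl} lists what is left open.

\section{State of the art}\label{sec:art}

Undecidability can be avoided by weakening the constraints, for instance to order
comparisons \cite{DD07}. For such systems bounded satisfiability checking is
complete \cite{BFM14}. With difference constraints, bounding the number of
variables and the depth of terms leaves little room \cite{DG06}. This suggests
restricting the temporal structure.

The fragment of \cite{CC00} is decided by a translation into flat counter
automata, in which no state lies on two simple cycles. Their reachability
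relation is definable in Presburger arithmetic \cite{CJ98}. Reachability and
nontermination are NP-complete for flat programs with octagonal loops
\cite{BIK13,BIK14}, and the powers of such a loop have a short existential
definition \cite{Kon16}. Dang and Ibarra \cite{DI02} and To and Libkin
\cite{TL08} showed that recurrence is decidable for transitive Presburger
relations, and Bergstr\"a\ss er et al.\ \cite{BGLZ24} obtained an NP bound by
eliminating Ramsey quantifiers. Together these results already decide a single
loop with a fairness condition. Our NP bound is an application of them, and
Lemma~\ref{lem:clique} is a variant of the unboundedness criteria of
\cite{DI02,BGLZ24}. These works give sufficient conditions for decidability. To
our knowledge, the matching necessary condition and the classification of the
remaining shapes are new. Conjunctions of arbitrary linear constraints behave
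differently: a recent preprint \cite{Loops} reports that termination of a single
such loop over $\Z$ is undecidable.

The lassos of de Moura et al.\ \cite{dMRS02} repeat the values of the variables,
and so they miss even an increasing counter, as noted in \cite{BFM10}. Witnesses
without this repetition include the geometric nontermination arguments of Leike
and Heizmann \cite{LH18}, where the values grow while the control is periodic,
and those of Cimatti et al.\ \cite{CGM22}. In our witnesses the numbers of loop
iterations grow. Their construction builds on the observation of \cite{BGLZ24}
that infinite Presburger cliques can be found inside arithmetic progressions.

\section{Shapes of Formulae over Difference Constraints}\label{sec:shapes}

We use the syntax and semantics of \cite{BFM10}. An \emph{arithmetic temporal
term} is an integer variable $\va x$ preceded by operators $\X$ (next) and $\Y$
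(previous). An \emph{atomic constraint} has the form $\alpha\le\beta+c$, where
each of $\alpha,\beta$ is a term or $0$, and $c\in\Z$ is written in binary. A
\emph{guard} is a finite, possibly empty, conjunction of atomic constraints. A
\emph{valuation} gives each variable an integer value at each instant. The values
before instant $0$ are chosen freely, and formulae are evaluated at instants of
$\N$.

\begin{definition}
A \emph{shape} is a propositional temporal formula $\psi$, with past and future
operators and in positive normal form, together with a finite set $P$ of letters
that never occur negated, the \emph{placeholders}. An \emph{instance} of $\psi$
is a formula \eqref{eq:instance}, where $\iota,\nu,\gamma,\delta$ and $\theta_p$
for $p\in P$ are guards. It is \emph{plain} if $\gamma$ and $\delta$ are empty.
The problem $\SAT(\psi)$ asks, given the guards, whether the instance is
satisfiable.
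\end{definition}

Every CLTLB(DL) formula is equivalent to a plain instance of some shape. The
letters outside $P$ are ordinary propositions. They can describe a finite control
graph, so the definition also covers model checking.

Let $A=2^P$. For finite or infinite words over $A$ of the same length, $x\le y$
means letterwise inclusion, and $x<y$ means that moreover $x\ne y$. We say that
$x$ is \emph{below} $y$ when $x\le y$, and write $\up K$ for the set of words
above some word of $K$. The \emph{weight} of a finite word is the sum of the sizes
of its letters. A word $\pi$ \emph{occurs} at position $i$ of $w$ if
$\pi\le w_i\cdots w_{i+|\pi|-1}$. If $w'\le w$, a given factor of $w$ is
\emph{intact} in $w'$ if the two words agree on it.

The language $L\subseteq A^\omega$ of $\psi$ consists of the restrictions to $P$
of the models of $\psi$. It is $\omega$-regular, and $L=\up L$. A valuation
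\emph{realizes} $w\in A^\omega$ if $\iota$ holds at $0$ and, at each $i\ge0$, the
guards $\nu$ and $\theta_p$ for $p\in w_i$ hold. It then realizes all words below
$w$. A plain instance is satisfiable exactly when some word of $L$ is realizable.

A language of finite words is \emph{flat} if it is a finite union of languages
$x_0y_1^*x_1\cdots y_m^*x_m$.

\begin{definition}
A \emph{scheme} is a triple $(H,v,T)$, where $v\in A^+$, and $H\subseteq A^*$ and
$T\subseteq\up(v^+)$ are regular. It denotes $H(v^*T)^\omega$. We call $H$ its
\emph{head}, $v$ its \emph{background} and $T$ its \emph{task}. A
\emph{presentation} of $L$ is a finite set of schemes such that $L$ is the upward
closure of the union of the languages they denote.
\end{definition}

The essential requirement is $T\subseteq\up(v^+)$: the background goes on while a
task is performed.

A \emph{fork} is a pair of distinct words $y_0,y_1$ of equal length and equal
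weight. We then put $\cY=\{y_0,y_1\}^*$, and call the factors $y_0,y_1$ that make
up a word of $\cY$ its \emph{blocks}. A \emph{difference relation} is a binary
relation on integer vectors defined by a conjunction of bounds on coordinates and
on their differences. Such relations are closed under composition and projection,
in polynomial time. A \emph{clique} of a relation $C$ is an infinite sequence
$e_1,e_2,\dots$, repetitions allowed, with $C(e_j,e_k)$ for all $j<k$. Besides
standard properties of Presburger arithmetic and of $\omega$-regular languages
\cite{Tho90}, we use four known facts.
\begin{itemize}
\item[(F1)] For a difference relation $R$, an existential Presburger formula for
$\{(n,s,t):(s,t)\in R^n\}$ is computable in polynomial time \cite{Kon16}.
\item[(F2)] Deciding whether an existential Presburger formula has a clique is in
NP \cite{BGLZ24}. (Cliques are injective there; a dummy coordinate removes the
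difference.)
\item[(F3)] If a difference relation $R$ has an infinite path, the set of starting
points of its infinite paths is the domain of some $R^n$ \cite{BIK14}.
\item[(F4)] Flatness of regular languages is decidable, and a regular language
that is not flat contains $x\{v_1,v_2\}^*z$ for some words with
$v_1v_2\ne v_2v_1$ \cite{SYZS92}. So it contains $x\cY z$ for the fork
$v_1v_2,v_2v_1$, and $x$ may be taken nonempty.
\end{itemize}

\section{(Un)decidability of Shapes}\label{sec:dec}

Shapes are classified by the simplest kind of presentation that they admit.

\begin{definition}
A shape is of \emph{class 1} if $L$ has a presentation with flat heads and flat
tasks. Otherwise it is of \emph{class 2} if $L$ has a presentation with flat
tasks, and otherwise of \emph{class 3} if $L$ has a presentation. The remaining
shapes are of \emph{class 4}. A shape is \emph{periodic} if $L$ has a presentation
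with $T=\{v\}$ in every scheme.
\end{definition}

\begin{theorem}\label{th:main}
The class of a shape is computable. For a satisfiable shape $\psi$ of class 1, 2,
3 or 4, the problem $\SAT(\psi)$ is complete for \textup{NP}, $\Sigma^0_1$,
$\Sigma^0_3$ or $\Sigma^1_1$, respectively. In class 4, hardness holds for plain
instances.
\end{theorem}

The proof is completed in Section~\ref{sec:enc}. Table~\ref{tab:ex} gives
examples. Observe that a disjunction under $\G$ may or may not be harmful: the
response pattern $\G(p\vee\F q)$ is of class 1, whereas $\G(p\vee q)$ is of
class~4.

\begin{table}[ht]\centering
\begin{tabular}{l|l|l}
shape & presentation & $\SAT(\psi)$\\ \hline
$p\U\G q$ & $p^*q^\omega$ & NP\\
$\G(p\vee\F q)$ & $p^\omega,\ \ o^*qp^\omega,\ \ (o^*q)^\omega$ & NP\\
$\G\F(s\wedge\X(p\U r))$ & $(o^*sp^*r)^\omega$ & NP\\
$(p\vee q)\U r$ & $\{p,q\}^*ro^\omega$ & $\Sigma^0_1$\\
$\G\F(s\wedge\X((p\vee q)\U r))$ & $(o^*s\{p,q\}^*r)^\omega$ & $\Sigma^0_3$\\
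$\G(p\vee q)$ & none & $\Sigma^1_1$
\end{tabular}
\caption{Examples. The letter $o$ is the empty set, and $p$ stands for $\{p\}$.}
\label{tab:ex}
\end{table}

We begin with the upper bounds. By quantifier elimination, a Presburger relation
$C(e,e')$ is effectively a finite disjunction of formulae
\begin{equation}\label{eq:basic}
\chi(e)\wedge\chi'(e')\wedge\bigwedge_{i\in I}\lambda_i(e)\le\rho_i(e'),
\end{equation}
where $\chi,\chi'$ are conjunctions of congruences and $\lambda_i,\rho_i$ are
affine functions with integer coefficients.

\begin{lemma}\label{lem:clique}
An arbitrary set $E$ of integer vectors contains a clique of $C$ if, and only if,
there are a disjunct \eqref{eq:basic}, a set $I_0\subseteq I$ and integers $c_i$
such that, for every $N\in\N$, some $e\in E$ satisfies
\begin{equation}\label{eq:crit}
\chi(e)\wedge\chi'(e)\wedge\bigwedge_{i\in I_0}\lambda_i(e)\le c_i\le\rho_i(e)
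\ \wedge\bigwedge_{i\in I\setminus I_0}\rho_i(e)\ge N .
\end{equation}
\end{lemma}
\begin{proof}
By Ramsey's theorem, a clique of $C$ contains a clique $(e_k)$ of one disjunct.
Let $I_0$ consist of those $i$ for which $\lambda_i(e_k)$ is bounded above, and
let $c_i$ be its maximum. Since $\rho_i(e_k)\ge\max_{j<k}\lambda_i(e_j)$, every
late enough $e_k$ satisfies \eqref{eq:crit}. Conversely, choose $e_1,e_2,\dots$
in turn, each time with $N$ above the values of all $\lambda_i$ on the earlier
vectors.
\end{proof}

\begin{proposition}\label{prop:upper}
$\SAT(\psi)$ is in $\Sigma^1_1$. It is in $\Sigma^0_3$ if $L$ has a presentation,
in $\Sigma^0_1$ if it has one with flat tasks, and in \textup{NP} if it has one
with flat heads and tasks.
\end{proposition}
\begin{proof}
Being a model is an arithmetical property, which gives the first claim.

For the others we first remove $\gamma$ and $\delta$. The instances of $\psi$ are
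the plain instances of $\bar\psi=\psi\wedge\F g_1\wedge\G\F g_2$, with two new
placeholders. A presentation for $\psi$ gives one for $\bar\psi$ by replacing
each $(H,v,T)$ with $(H',v,Tv^*V)$. Here $H'$ consists of the words of $Hv^*$
with $g_1$ added to one letter, and $V$ of the words obtained by adding $g_2$ to
one letter of $v$. Indeed, in a word of $H(v^*T)^\omega$ any task may be lowered
to a power of $v$. So we can lengthen the head until it covers $g_1$, and then
select alternately a task and a copy of $v$ that covers $g_2$. The construction
preserves flatness of heads and of tasks. It is therefore enough to decide, for a
plain instance and one scheme, whether a word of $H(v^*T)^\omega$ is realizable.

Let no term look more than $h$ instants ahead or back. A \emph{configuration}
lists the values of all variables at $2h+1$ consecutive instants, so that every
guard is a condition on one configuration. For $a\in A$ let $R_a$ contain $(s,t)$
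if $s$ satisfies $\nu$ and all $\theta_p$ with $p\in a$, and $t$ is a possible
shift of $s$ by one instant. Define $R_x$ for words by composition, and $R_K$ for
languages by union. Each $R_x$ is a difference relation. The valuations realizing
$w$ correspond to the \emph{runs} along $w$, that is, the sequences $(s_i)$ with
$s_0\models\iota$ and $(s_i,s_{i+1})\in R_{w_i}$. Put
\begin{align*}
E&=\{(s,t)\in R_T:\ (s_0,s)\in R_{Hv^*}\text{ for some }s_0\models\iota\},\\
C&=\{((s,t),(s',t')):\ (t,s')\in R_{v^*}\}.
\end{align*}
Since $x\le y$ implies $R_y\subseteq R_x$, we have $R_T\subseteq R_{v^*}$. Hence,
in a run along a word of $H(v^*T)^\omega$, the pairs of configurations that
delimit the tasks form a clique of $C$ in $E$. Conversely, such a clique can be
filled in to give a run.

By (F1), $C$ is a Presburger relation. The set $E$ is recursively enumerable,
uniformly in the instance, so the condition of Lemma~\ref{lem:clique} is
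$\Sigma^0_3$. If $H$ and $T$ are fixed flat languages, (F1) gives existential
formulae of polynomial size for $E$ and $C$, and (F2) applies to
$E(e)\wedge C(e,e')$. If only $T$ is flat, we enumerate the words $u\in H$ and
apply this decision procedure to $(\{u\},v,T)$.
\end{proof}

\section{Obstructions to Presentations}\label{sec:obs}

This section concerns only the language $L$. It shows that the lack of a
presentation of a given kind has a finite reason.

\begin{definition}
The following are called \emph{obstructions} of $L$. Here $\cY$ comes from a
fork, $u,v,f,x,z,\pi$ are finite words, $v,f,\pi$ are nonempty, and $Y,Y_i$ range
over $\cY$.
\begin{itemize}
\item[\textup{(O0)}] $u(v^*f)^\omega\subseteq L$, the word $\pi$ does not occur in
$v^\omega$, and $\pi$ occurs infinitely often in every word of $L$ that is below
a word of $u\{v,f\}^\omega$.
\item[\textup{(O1)}] $x\cY zf^\omega\subseteq L$, and every word of $L$ below
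$xYzf^\omega$ leaves $Y$ intact.
\item[\textup{(O2)}] $u(\cY f)^\omega\subseteq L$, and every word of $L$ below
$uY_1fY_2f\cdots$ leaves infinitely many $Y_i$ intact.
\item[\textup{(O3)}] $u(\cY f)^\omega\subseteq L$, and there is $\kappa\in\N$ such
that every word of $L$ below $uY_1fY_2f\cdots$ leaves, for all large $i$, all but
at most $\kappa$ blocks of $Y_i$ intact.
\end{itemize}
\end{definition}

The last three shapes of Table~\ref{tab:ex} have obstructions (O1), (O2) and (O3)
respectively, all with the fork $p,q$.

Fix a B\"uchi automaton for $L$ with state set $Q$ and acceptance on transitions.
Since $L=\up L$, we may assume that enlarging the label of a transition gives
again a transition, accepting if the original one is. We refine B\"uchi's
congruence. The \emph{type} of a finite word $x$ records whether $x$ is empty,
and the set of $(q,q',i,j)\in Q^2\times\{0,1\}^2$ for which some path from $q$ to
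$q'$ has a label $x'\le x$, contains an accepting transition if $i=1$, and has
$x'<x$ if $j=1$. Having the same type is a congruence of finite index. A word $x$
is \emph{idempotent} if $xx$ has the type of $x$. There is $N\ge1$ such that all
words $x^N$ are idempotent.

\begin{lemma}\label{lem:subst}
Let $x_0x_1\cdots$ and $x'_0x'_1\cdots$ be infinite words such that $x_i$ and
$x'_i$ have the same type for all $i$. If $w\in L$ is below the first, then some
$w'\in L$ is below the second and leaves $x'_i$ intact only when $w$ leaves $x_i$
intact. In particular, if the first word is in $L$, so is the second.
\end{lemma}
\begin{proof}
Cut an accepting path for $w$ at the boundaries of the $x_i$. Replace the $i$-th
piece by a path with the same ends and a label below $x'_i$. By the definition of
types, it can be chosen to contain an accepting transition if the old piece does,
and to have a label different from $x'_i$ if the old label differs from $x_i$.
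\end{proof}

Both of the next proofs use the fact that two $\omega$-regular languages with the
same ultimately periodic words are equal. The first looks for backgrounds among
the cycles of least density.

\begin{proposition}\label{prop:wild}
$L$ has a presentation or an obstruction \textup{(O3)}.
\end{proposition}
\begin{proof}
Let $w=xz^\omega\in L$. Let $Q_w$ be the set of states that some accepting path
for $w$ visits at infinitely many of the positions $|x|+k|z|$. Call \emph{cycle}
a closed path at a state of $Q_w$ whose label is below $z^k$ for some $k\ge1$. Its
\emph{density} is the weight of the label divided by $k$. The states that a cycle
visits at multiples of $|z|$ are in $Q_w$, because the cycle can be inserted
infinitely often into an accepting path for $w$. So a cycle with $k>|Q|$ splits
into two shorter cycles, one of which is at most as dense. Hence there is a cycle
of least density, say at $q$ with label $v$. Passing to a power, let $v$ be
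idempotent. Then
\begin{equation}\label{eq:nolower}
\text{no closed path at a state of $Q_w$ has a label $v'<v$.}
\end{equation}
Since $q\in Q_w$, some $u\in xz^*$ leads from an initial state to $q$, and some
$f\in z^+$ labels a closed path at $q$ with an accepting transition.

Suppose that two words $v_1,v_2$ of the type of $v$ do not commute, and take the
fork $v_1v_2,v_2v_1$. All nonempty words of $\cY$ have the type of $v$, so they
label closed paths at $q$, and $u(\cY f)^\omega\subseteq L$. Consider an
accepting path for a word below $uY_1fY_2f\cdots$. Replace the piece that reads
each block by a piece with the same ends and label $v$, keeping an accepting
transition where there was one. Enlarging the labels gives an accepting path for
$w$, in which the block boundaries lie at positions $|x|+k|z|$. So, for large
$i$, the original path is in $Q_w$ at all block boundaries of $Y_i$. If more than
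$|Q|$ blocks of such a $Y_i$ were not intact, two of them would start in the same
state. The closed path between these two points has a label strictly below a word
of the type of $v$, which contradicts \eqref{eq:nolower}. Thus (O3) holds with
$\kappa=|Q|$.

Otherwise, for every ultimately periodic $w\in L$, all words of the type of its
$v$ commute. Fix a representative $\hat v$ of each type of nonempty words. For
each state $q$ and each $\hat v$ that labels a closed path at $q$, form the scheme
$(H,\hat v,T)$, where $H$ consists of the words leading from an initial state to
$q$, and $T$ of the words of $\up(\hat v^+)$ that label a closed path at $q$ with
an accepting transition. These finitely many schemes denote subsets of $L$. For
$w$ as above, $v$ commutes with its representative, so
$\hat v^\omega=v^\omega\le f^\omega$. Then $f^{|\hat v|}\in T$, and
$w=uf^\omega$ belongs to the scheme. Hence the schemes form a presentation.
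\end{proof}

The second proof minimizes in turn the background, the task and the head.

\begin{proposition}\label{prop:tame}
If $L$ has a presentation, then it has one with the following properties:
$T=\{v\}$ in every scheme, unless $L$ has an obstruction \textup{(O0)}; all heads
are flat, unless $L$ has an obstruction \textup{(O1)}; all tasks are flat, unless
$L$ has an obstruction \textup{(O2)}.
\end{proposition}
\begin{proof}
Choose $\ell$ so that, for each background $v_0$ of the given presentation,
$|v_0|$ divides $\ell$ and all factors of $v_0^\omega$ of length $\ell$ are
idempotent. Cut infinite words into consecutive \emph{cells} of length $\ell$.
For an idempotent $v\in A^\ell$, a \emph{$v$-bump} is a word $b\in v(\up v)^*v$.
All words $v^ibv^j$ have the type of $b$. This has the following consequence.
\begin{itemize}
\item[(A)] Let $\cB$ be a set of $v$-bumps, and let $L$ contain a word of
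$u(\{v\}\cup\cB)^\omega$. Then $L$ contains every word $u'c_1c_2\cdots$ in which
$u'$ has the type of $u$, each $c_i$ is $v$ or a $v$-bump, and each member of
$\cB$ has the type of infinitely many bumps $c_i$.
\end{itemize}
Indeed, we can select among the $c_i$ a sequence of bumps with the same types as
those of the given word, lower the other bumps to powers of $v$, and apply
Lemma~\ref{lem:subst}.

Fix an ultimately periodic $w\in L$. A pair $(v,\cB)$, with $\cB$ a finite set of
$v$-bumps, \emph{supports} $w$ if some word of $L$ below $w$ belongs to
$(A^\ell)^*(\{v\}\cup\cB)^\omega$.
\begin{itemize}
\item[(B)] If $w'\in L$ and $w'\le w$, then $w$ is supported by a pair $(v,\cB)$
such that all but finitely many cells of $w'$ are above $v$.
\end{itemize}
To see this, let $w'$ be above a word of $x(v_0^*T)^\omega$, where $(H,v_0,T)$ is
a given scheme and $x\in H$. All late cells of $xv_0^\omega$ are the same word
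$v$, and the corresponding cells of $w'$ are above it. As $w$ is ultimately
periodic, a single $t\in T$ occurs in $w$ along an infinite arithmetic
progression of positions in $|x|+|v_0|\N$. So $w$ is above a word
$xv_0^i(tv_0^j)^\omega\in L$ in which $\ell$ divides $|tv_0^j|$ and
$|v_0^j|\ge3\ell$. Each factor $v_0^j$ contains two consecutive cells. Cutting
between them writes this word as $ub^\omega$ with $b$ a $v$-bump, which proves
(B).

By (B), $w$ has supporting pairs. Choose one, first with $v$ minimal for $\le$,
and then with $\cB=\{b_1,\dots,b_n\}$ minimal in the multiset extension of $<$,
which is well founded \cite{DM79}. By minimality no $b_j$ is a power of $v$, and
each $b_j$ is used infinitely often in the supporting word. By minimality and
(A), the $b_j$ have distinct types. Since $w$ is ultimately periodic, (A) lets us
take the supporting word in the form
\[
w_0=uf^\omega\le w,\qquad f=b_1v^{i_1}\cdots b_nv^{i_n},
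\]
with $f=v$ if $n=0$. Finally, lower $u$ for as long as $w_0$ stays in $L$.
\begin{itemize}
\item[(C)] Every $w'\in L$ below $w_0$ leaves $u$ intact and, for each $j$,
leaves $b_j$ intact in infinitely many copies of $f$.
\end{itemize}
The first part holds by the choice of $u$, since the rest of $w'$ may be raised
back to $f^\omega$. For the second, (B) gives a supporting pair $(v',\cB')$ of
$w$ such that almost all cells of $w'$ are above $v'$. Infinitely many cells of
$w_0$ equal $v$, so $v'\le v$, and hence $v'=v$. Thus the factor of $w'$ under a
late copy of $b_j$ is a $v$-bump. Suppose that it is eventually always different
from $b_j$. Raising $w'$ to $w_0$ everywhere else shows that $b_j$ can be
replaced in $\cB$ by the $v$-bumps strictly below it. This contradicts minimality
and proves (C).

Associate with $w$ the scheme $(H,v,T)$, where $H$ is the set of words of the
type of $u$, and $T=T_1v^*T_2\cdots v^*T_n$, with $T_j$ the set of $v$-bumps of
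the type of $b_j$. If $n=0$, let $T=\{v\}$. By (A) this scheme denotes a subset
of $L$, and it contains $w_0$. Since the $b_j$ have distinct types, only finitely
many schemes arise as $w$ varies. They therefore form a presentation.

If some $H$ is not flat, it contains a language $x\cY z$ by (F4). Substitute its
words for $u$ in $w_0$. Then (C) and Lemma~\ref{lem:subst} give (O1).

If some $T$ is not flat, then some $T_j$ contains a language $x\cY z$ with $x$
nonempty. Write $f=f_1b_jf_2$ and substitute words of $x\cY z$ for the copies of
$b_j$. Then (C) and Lemma~\ref{lem:subst} give (O2), for the words $uf_1x$ and
$zf_2f_1x$.

If $n>0$ for some $w$, we claim (O0) for $u,v,f$ and $\pi=b_1$. The inclusion
holds by (A). The word $b_1$ is heavier than every factor of $v^\omega$ of its
length, so it does not occur there. A word of $u\{v,f\}^\omega$ with infinitely
many $f$ arises from $w_0$ by substituting words $v^ib_1$ for the copies of
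$b_1$, so (C) and Lemma~\ref{lem:subst} apply. A word with exactly $k$ copies of
$f$ has no word of $L$ below it: otherwise $uf^kv^\omega\in L$ by
Lemma~\ref{lem:subst}, against (C).
\end{proof}

\section{Encoding of Counter Programs}\label{sec:enc}

An obstruction provides a free choice between two blocks, which we use to spell
the instructions of a program. A guard is attached to a single placeholder and
knows nothing about block boundaries. Two lemmas overcome these limitations.

A \emph{rule} $\pi\triangleright\theta$ consists of a finite word and a guard. A
valuation \emph{obeys} it along $w$ if $\theta$ holds at every position where
$\pi$ occurs in $w$. The \emph{closure} of $K\subseteq A^\omega$ is the set of
words all of whose prefixes are prefixes of words of $K$.

\begin{lemma}\label{lem:rules}
Given guards $\iota_0,\nu_0$, finitely many rules and an $\omega$-regular
language $K$, one can compute guards $\iota,\nu,(\theta_p)_{p\in P}$ for which a
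word $w$ is realizable exactly when both of the following hold:
\begin{itemize}
\item[(i)] some valuation satisfies $\iota_0\wedge\G\nu_0$ and obeys the rules
along $w$;
\item[(ii)] $w$ is below a word in the closure of $K$.
\end{itemize}
\end{lemma}
\begin{proof}
We first express (ii) by rules. The finite words that are below no prefix of a
word of $K$ form an upward closed regular language. By K\"onig's lemma, (ii) says
that it contains no prefix of $w$. Take a deterministic automaton for it and a
new variable $\va x_q$ for each state. Add $\va x_q\ge1$ to $\iota_0$ for the
initial state, $\va x_q\le0$ to $\nu_0$ for each final state, and a rule
$a\triangleright\va x_q\le\X\va x_{q'}$ for each transition from $q$ to $q'$ on
$a$. These conditions imply (ii). If (ii) holds, they are met by letting
$\va x_q$ be $1$ at instant $i$ when some word below $w_0\cdots w_{i-1}$ leads to
$q$, and $0$ otherwise.

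It remains to eliminate the rules. We may split them so that each has the form
$\pi\triangleright\alpha\le\beta+c$. List the pairs $(j_k,p_k)$, $1\le k\le m$,
with $p_k\in\pi_{j_k}$, and take new variables $\va z_0,\dots,\va z_m$. Add
$\alpha\le\va z_0$ and $\va z_m\le\beta+c$ to the invariant, and add
$\Y^{j_k}\va z_{k-1}\le\Y^{j_k}\va z_k$ to $\theta_{p_k}$. If $\pi$ occurs at
$i$, the whole chain $\alpha\le\va z_0\le\dots\le\va z_m\le\beta+c$ is imposed at
instant $i$, and it can be met exactly when $\alpha\le\beta+c$ holds there.
Otherwise some link is not imposed. We then give the variables before that link
the value of $\alpha$, and the others the value of $\beta+c$. At negative
instants all $\va z_k$ may be $0$.
\end{proof}

The next lemma gives a code that cannot be misread at a wrong offset, although
words are recognized only from below.

\begin{lemma}\label{lem:code}
Given a fork and $n,\kappa,J\in\N$, one can compute \emph{code words}
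$C_0,\dots,C_n\in\cY$ of a common length $\Lambda$ and, in each $C_k$, disjoint
factors $\pi_{k,0},\dots,\pi_{k,\kappa}$ made of whole blocks, with the following
property. Take any concatenation of code words and of other words of length at
most $J$, no two of the latter being adjacent. In it, $\pi_{k,j}$ occurs only at
its own place in the copies of $C_k$.
\end{lemma}
\begin{proof}
Let $\mu=y_0^3y_1$. Consider a word of $\cY$ in which any two blocks $y_1$ are
separated by at least five blocks $y_0$. We claim that every occurrence of $\mu$
in it has its last block exactly on a block $y_1$. The occurrence meets at most
one block $y_1$, so one of the three blocks $y_0$ of $\mu$ lies below a rotation
of $y_0$. The weights are equal, so it is that rotation. Hence, if all blocks
$y_1$ of the given word are changed to $y_0$, the window of the occurrence reads
$y_0^4$. Let $S$ be the set of pairs (position, placeholder) present in $y_1$ and
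absent from $y_0$. It is not empty, as the two words differ and have equal
weight. The translate of $S$ in the last block of $\mu$ must be contained in the
translate of $S$ in a block $y_1$ of the given word. Since $S$ is finite, the two
translations are equal. This proves the claim.

Choose distinct integers $d_{k,j}\ge J+5$ and put
$\pi_{k,j}=\mu y_0^{d_{k,j}}\mu$. Let $M$ exceed the lengths of all these words,
and put
\[
C_k=y_0^M\,\pi_{k,0}\,y_0^M\,\pi_{k,1}\cdots y_0^M\,\pi_{k,\kappa}\,y_0^{M_k},
\]
where the $M_k\ge M$ make the lengths equal. An occurrence of $\pi_{k,j}$ that
meets one of the short words lies within that word and the adjacent powers of
$y_0$. One of its two copies of $\mu$ then avoids the short word, against the
claim. In any other occurrence, both copies of $\mu$ end on blocks $y_1$ at
distance less than $M$. These blocks belong to one factor $\pi_{k',j'}$, and
their distance shows that $(k',j')=(k,j)$.
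\end{proof}

A \emph{program} is a finite graph whose edges $1,\dots,n$ carry guards $\eta_k$
over the terms $\va x$ and $\X\va x$. Counter machines are programs. Its
\emph{rules with step $\Delta$} are the rules $\pi_{k,j}\triangleright\eta_{k,j}$,
where $\eta_{k,j}$ is obtained from $\eta_k$ by replacing $\X$ with $\X^\Delta$
and then shifting all terms back by the offset of $\pi_{k,j}$ in $C_k$. So, if a
copy of $C_k$ starts at $i$ and one of its factors $\pi_{k,j}$ is intact, then
$\eta_k$ is imposed between instants $i$ and $i+\Delta$. On a word as in
Lemma~\ref{lem:code}, the rules impose nothing else. The word $C_0$ has no rule.
The complete problems used below are standard \cite{Rog67}.

\begin{proposition}\label{prop:o3}
If $L$ has an obstruction \textup{(O3)}, then $\SAT(\psi)$ is $\Sigma^1_1$-hard,
already on plain instances.
\end{proposition}
\begin{proof}
It is $\Sigma^1_1$-hard to decide, given a counter machine accepting a relation
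$\succ$ on $\N$, whether there is an infinite sequence $a_0\succ a_1\succ\cdots$.
Consider the following program. From its start vertex it checks that
$\va a\ge0$, guesses $\va a'\ge0$ and a time budget, and initializes all counters
of the machine for the input $(\va a,\va a')$. Each step of the machine preserves
$\va a'$ and decreases the budget, which must stay nonnegative. On acceptance,
the program sets $\va a$ to $\va a'$ and returns to the start. Because of the
budget, an infinite computation from \emph{any} vertex and values visits the
start infinitely often. So there is such a computation exactly when $\succ$ has
an infinite sequence, and then there is one from the start.

Apply Lemma~\ref{lem:code} with the $\kappa$ of the obstruction and $J=|uf|$. Let
$K$ consist of the words $uC_{k_1}fC_{k_2}f\cdots$ for the infinite paths
$k_1k_2\cdots$ from the start vertex. It is a subset of $L$ and equals its
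closure. Apply Lemma~\ref{lem:rules} to $K$ and the rules with step
$\Lambda+|f|$. An infinite computation from the start makes the code of its path
realizable. Conversely, a realizable word of $L$ is below a word of $K$. By (O3),
in every late code word one of the $\kappa+1$ factors $\pi_{k,j}$ is intact. The
values at the starts of these code words form an infinite computation.
\end{proof}

\begin{proposition}\label{prop:o2}
If $L$ has an obstruction \textup{(O2)}, then $\SAT(\psi)$ is $\Sigma^0_3$-hard.
\end{proposition}
\begin{proof}
It is $\Sigma^0_3$-hard to decide, given a counter machine accepting
$S\subseteq\N^2$, whether there is $a$ with $(a,b)\in S$ for infinitely many $b$.
Let $\iota_0$ be $\va a\ge0\wedge\va m=0$, and let $\nu_0$ be
$\X\va a=\va a\wedge\X\va m=\va m+1$. The first edge of the program guesses
$b\ge\va m$ and initializes all counters of the machine for the input
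$(\va a,b)$. The other edges are those of the machine.

Apply Lemma~\ref{lem:code} with $\kappa=0$ and $J=|uf|$. We build a plain
instance of $\psi\wedge\G\F g_2$, that is, an instance of $\psi$. Let $f'$ be $f$
with $g_2$ added to its first letter. Let $K$ consist of the words
$uY_1f'Y_2f'\cdots$ in which each $Y_i$ is $C_{k_1}\cdots C_{k_m}$ for some path
that begins with the first edge and ends in the accepting vertex. Apply
Lemma~\ref{lem:rules} to $\iota_0,\nu_0,K$ and the rules with step $\Lambda$.

If a suitable $a$ exists, choose the $Y_i$ in turn, each coding an accepting
computation on a pair $(a,b)$ with $b$ at least the starting position of $Y_i$.
This gives a model. Conversely, a model realizes a word with infinitely many
$g_2$ whose restriction to $P$ is in $L$. It is below a word of the closure of
$K$. The latter has infinitely many $g_2$, and so belongs to $K$. By (O2)
infinitely many $Y_i$ are intact. Each of them shows that $(a,b)\in S$, where $a$
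is the constant value of $\va a$ and $b$ is at least the starting position of
$Y_i$.
\end{proof}

In (O1) the tail $f^\omega$ may trigger all rules at once. We therefore use
rules that only push later values upwards, and keep two estimates of each
counter. This device is known from undecidability proofs for weighted automata
\cite{ABK11}.

\begin{proposition}\label{prop:o1}
If $L$ has an obstruction \textup{(O1)}, then $\SAT(\psi)$ is $\Sigma^0_1$-hard.
\end{proposition}
\begin{proof}
We reduce the halting problem of counter machines started with zero counters.
Take a variable $\va e$, and two variables $\va c^+,\va c^-$ for each counter
$c$. The program has the graph of the machine. For each counter $c$, an edge that
changes $c$ by $j\in\{-1,0,1\}$ carries
\[
\X\va c^+\ge\va c^++j\ \wedge\ \X\va c^-\ge\va c^--j .
\]
It also carries $\X\va e\ge\va c^+$ if it tests $c$ for zero, and
$\X\va e\ge\va c^-+1$ if it decrements $c$. Let $\iota_0$ require
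$\va c^\pm\ge0$ at instant $|x|$, and let $\nu_0$ be $\X\va e\ge\va e$.

Apply Lemma~\ref{lem:code} with $\kappa=0$ and $J=|x|$. We build a plain instance
of $\psi\wedge\F g_1$. Let $C_0'$ be $C_0$ with $g_1$ added to its first letter,
and let $K$ consist of the words $xC_{k_1}\cdots C_{k_m}C_0'zf^\omega$ for the
paths from the initial to the halting vertex. Apply Lemma~\ref{lem:rules} to
$\iota_0,\nu_0,K$, the rules with step $\Lambda$, and the rule
$\{g_1\}\triangleright\va e\le0$.

A model realizes a word that contains $g_1$, say at $\tau$, and whose restriction
to $P$ is in $L$. The words of the closure of $K$ that contain $g_1$ are in $K$.
So the realized word is below a word of $K$, whose code words are intact by (O1).
Let $c$ denote the sum of the changes made to a counter so far along the path.
At the start of each code word we have $\va c^+\ge c$ and $\va c^-\ge-c$, and
$\va e\le0$ holds from $0$ to $\tau$. Hence $c\ge1$ at each decrement, so $c$ is
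never negative, and $c\le0$ at each zero test. The path is thus a halting
computation.

Conversely, take the word of $K$ for a halting computation. Let $\va e=0$ up to
$\tau$, and $\va c^\pm=\pm c$ at the starts of the code words. By
Lemma~\ref{lem:code}, an unintended occurrence of some $\pi_{k,0}$ extends beyond
$C_0'$, so the guard that it imposes concerns only instants after $\tau$. Every
constraint not yet met bounds a value after $\tau$ from below in terms of an
earlier value, and there are finitely many for each instant. So we can choose
these values in order of time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The upper bounds are Proposition~\ref{prop:upper}. A shape of class 4 has an
obstruction (O3) by Proposition~\ref{prop:wild}. By Proposition~\ref{prop:tame},
a shape of class 3 has an obstruction (O2), and a shape of class 2 has an
obstruction (O1) or (O2). In class 2 the latter is impossible, because a
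$\Sigma^0_3$-hard problem is not in $\Sigma^0_1$. The lower bounds for classes 2,
3 and 4 follow from Propositions~\ref{prop:o3}--\ref{prop:o1}.

For class 1, recall that it is NP-hard to decide whether a nondeterministic
automaton over one letter rejects some word \cite{SM73}. Let $\delta$ and all
$\theta_p$ be empty. Let $\iota$ say $\va x_q\ge1$ for initial states, let $\nu$
say $\va x_q\le\X\va x_{q'}$ for transitions, and let $\gamma$ say $\va x_q\le0$
for final states. As $\psi$ is satisfiable, this instance is satisfiable exactly
when some word is rejected.

Finally, the same comparison of upper and lower bounds gives the converses. A
shape is of class 2 exactly when it has a presentation with flat tasks and an
obstruction (O1), of class 3 exactly when it has a presentation and an
obstruction (O2), and of class 4 exactly when it has an obstruction (O3). It is
decidable whether given schemes form a presentation of a given kind. For given
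words and $\kappa$, being an obstruction is a sentence of monadic second-order
logic over $(\N,<)$, which quantifies over the factorization and the word below
it; so it is decidable too. The four classes are thus recursively enumerable, and
they partition the shapes.
\end{proof}

A presentation with flat heads and tasks can be found by enumeration when there
is one, and the procedure of Proposition~\ref{prop:upper} is uniform in it. This
gives the largest decidable fragment.

\begin{corollary}
Let $\mathcal S$ be a set of shapes. There is an algorithm that decides, given a
shape in $\mathcal S$ and guards, whether the instance \eqref{eq:instance} is
satisfiable if, and only if, all shapes in $\mathcal S$ are of class 1.
\end{corollary}

\section{Finite Representation of Models}\label{sec:models}

Lassos do not suffice even in class 1. Consider the following plain instance of
$\G\F p$:
\[
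\va m=\va m'=0\ \wedge\
\G(\X\va m=\va m+1\wedge\X\va m'=\va m'+2\wedge\va x\le\X\va x)\ \wedge\
\G\F(\va x\le\va m\wedge\va m'\le\X\va x).
\]
If the last guard holds at instants $i<j$, then $2i\le j$. The formula has a
model in which it holds at $1,2,4,\dots$, but none in which it holds
periodically. This kind of growth is the only addition needed. As in
Proposition~\ref{prop:upper}, we regard an instance of $\psi$ as a plain instance
of $\bar\psi$, whose language is denoted by $\bar L$.

\begin{definition}
A \emph{geometric lasso} for an instance consists of a word $u$, integer vectors
$s,d$, an integer $c\ge1$ and an expression
$W(N)=x_0y_1^{a_1+b_1N}x_1\cdots y_m^{a_m+b_mN}x_m$, with $x_0\cdots x_m$
nonempty and $a_i,b_i\in\Z$, such that:
\begin{itemize}
\item[(i)] $u(x_0y_1^*x_1\cdots y_m^*x_m)^\omega\subseteq\bar L$;
\item[(ii)] $(s_0,s+d)\in R_u$ for some $s_0\models\iota$;
\item[(iii)] for all $N\ge1$ the exponents are nonnegative and
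$(s+Nd,\,s+cNd)\in R_{W(N)}$.
\end{itemize}
\end{definition}

\begin{theorem}\label{th:geom}
It is decidable whether given data form a geometric lasso, and an instance that
has one is satisfiable. If $\psi$ is of class 1 or 2, every satisfiable instance
has a geometric lasso. If $\psi$ is of class 3 or 4, no decidable notion of finite
witness is both sound and complete for its instances.
\end{theorem}
\begin{proof}
Condition (i) is an inclusion of $\omega$-regular languages, and by (F1) the
others are Presburger sentences. They provide a run along
$u\,W(1)\,W(c)\,W(c^2)\cdots\in\bar L$. In classes 3 and 4, $\SAT(\psi)$ is not
recursively enumerable, which proves the last claim.

Take a satisfiable instance in class 1 or 2. By the proof of
Proposition~\ref{prop:upper}, there is a scheme $(\{u\},v,T)$ contained in
$\bar L$, with $T$ flat, whose set $E$ contains a clique of $C$. Passing to a
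subsequence, we may assume that $T$ is a single expression
$x_0y_1^*\cdots y_m^*x_m$. Apply Lemma~\ref{lem:clique}. The pairs
$(e,N)\in E\times\N$ that satisfy \eqref{eq:crit} form a Presburger set, hence a
semilinear one, on which $N$ is unbounded. So this set contains all pairs
$(e+je',N_0+jN_1)$, $j\in\N$, for some $e,e',N_0$ and some $N_1\ge1$.

Choose $c\ge1$ such that $\lambda_i(e+je')\le cj$ for all $i\in I$ and $j\ge1$.
For $i\notin I_0$ we have $\rho_i(e+cje')\ge cj$. For $i\in I_0$ we have
$\lambda_i(e+je')\le c_i\le\rho_i(e+cje')$. Thus $C(e+je',e+cje')$ holds for all
$j\ge1$. If $s$ and $d$ are the first components of $e$ and $e'$, it follows that
$(s+jd,s+cjd)\in R_{Tv^*}$. The lexicographically least tuple of exponents in
$Tv^*$ that witnesses this is a Presburger function of $j$. So there is $M\ge1$
such that, for $j=MN$ and $N\ge1$, it is an affine function of $N$ with integer
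coefficients. This defines $W(N)$. Replace $d$ by $Md$, and replace $u$ by a word
of $uv^*$ that witnesses $e+Me'\in E$.
\end{proof}

It remains to say when ordinary lassos suffice. A valuation is \emph{linear} if
there is $m\ge1$ such that, on each residue class modulo $m$, every variable is
eventually an affine function of time. Along a linear valuation, the truth value
of every guard is ultimately periodic.

\begin{theorem}\label{th:periodic}
The following properties of a shape are equivalent and decidable:
\begin{itemize}
\item[(a)] it is periodic;
\item[(b)] every satisfiable plain instance has a model with a linear valuation;
\item[(c)] for every satisfiable plain instance, some ultimately periodic word of
$L$ is realizable.
\end{itemize}
\end{theorem}
\begin{proof}
(a)$\Rightarrow$(b). Some word $uv^\omega\in L$ is realizable. By (F3), the set
$Z$ of starting points of infinite $R_v$-paths is defined by a conjunction of
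difference constraints. For $s\in Z$, the ways to go along $v$ from $s$ into $Z$
are the solutions of one finite system of difference constraints, with the
entries of $s$ prescribed. Let $c$ exceed the absolute values of its constants.
In a solution, any gap longer than $c$ between consecutive values, outside the
range spanned by $0$ and the entries of $s$, can be shortened to $c$. So there is
a solution whose maximum norm exceeds that of $s$ by at most a constant.
Iterating, we get a run along $uv^\omega$ in which the entries of $s_i$ are at
most $M(i+1)$, for some $M$.

The runs that obey this bound are closed under pointwise suprema, so there is a
greatest one. With one more variable, the bound is expressed by difference
constraints. By (F1) and (F3), the pairs $(i,s)$ such that $s$ is the $i$-th
configuration of one of these runs form a Presburger set. Hence the greatest run
is a Presburger function of $i$, and so it is linear.

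(b)$\Rightarrow$(c). Take the word that lists the true guards $\theta_p$ at each
instant.

(c)$\Rightarrow$(a). By Propositions~\ref{prop:wild} and~\ref{prop:tame}, it
suffices to show that (c) excludes (O3) and (O0). Under (c), the satisfiable
plain instances are recursively enumerable, since realizability of a word
$uv^\omega$ is decidable by the proof of Proposition~\ref{prop:upper}. By
Proposition~\ref{prop:o3}, this excludes (O3).

Given (O0), let $D=|uf\pi|$. Apply Lemma~\ref{lem:rules} to the initial condition
and the invariant of the example above, to $K=u\{v,f\}^\omega$, which equals its
closure, and to the rule
\[
\pi\ \triangleright\ \va x\le\va m\wedge\va m'\le\X^D\va x .
\]
In a realizable word of $L$ the word $\pi$ occurs infinitely often, and
occurrences at $i$ and $j\ge i+D$ satisfy $2i\le j$. So no such word is ultimately
periodic. On the other hand, in a word of $u(v^*f)^\omega$ every occurrence of
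$\pi$ meets $u$ or a copy of $f$. If the copies of $f$ are far enough apart, all
occurrences start in intervals $[\tau_k,\tau_k+D)$, with $\tau_0=0$ and
$\tau_{k+1}\ge2(\tau_k+D)$. Let $\va x$ be $0$ before instant $D$, and
$2(\tau_k+D)$ on $[\tau_k+D,\tau_{k+1}+D)$. This obeys the rule. So the instance
is satisfiable, and (c) fails.

We have also shown that a shape is not periodic exactly when it has an
obstruction (O0) or (O3). Thus (a) and its negation are both recursively
enumerable.
\end{proof}

A shape that is periodic and of class 1 has neither (O0) nor (O1). By
Proposition~\ref{prop:tame}, its language is the upward closure of a finite union
of languages $Hv^\omega$ with $H$ flat, that is, of the language of a flat
automaton. The converse is immediate. So flat automata give exactly the shapes
that are both decidable and periodic, and $\G\F p$ is a decidable shape beyond
them.

\section{Conclusions and Future Work}\label{sec:concl}

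For the fragments of CLTLB(DL) that consist of all instances \eqref{eq:instance}
of a shape, we have determined when satisfiability is decidable and how hard it
is otherwise. We have also determined when a search for finite witnesses can be
complete and, for plain instances, when these witnesses can be periodic. All the
criteria can be computed from the propositional formula alone.

Several questions remain. The lower bounds for classes 2 and 3 use the goal and
the fairness condition, respectively, and we have not classified these shapes
when only plain instances are allowed. Our procedure for computing the class is
an enumeration, and the complexity of this problem is not determined here. The NP
bound is for a fixed shape. A convenient syntax for class 1, with a uniform bound
and an encoding of geometric lassos for SMT solvers, would be the next step
towards an implementation.

\end{document}
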